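# One Bit Past FastTwoSum: The Cost of Branch-Free Error-Free Addition under Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Lim, and Nagarakatte showed that the three operations of FastTwoSum form an error-free transformation (EFT) under every faithful rounding when $a\in\mathrm{ulp}(b)\mathbb Z$ and $b\in2u^2\cdot\mathrm{ufp}(a)\mathbb Z$. This paper bounds the cost of weakening the second condition under stochastic rounding. We consider branch-free programs of additions and subtractions that must return a faithful rounding of $a+b$ and its exact error. We assume binary precision $p\ge8$, unbounded exponents, and exact rounding probabilities.

If $2u^2$ is replaced by $u^2$, a failure probability of at most $2^{-k}$, for $k\ge3$, requires at least $p+k-15$ operations. Conversely, $\min(p+6k+11,\ 2p+k+9)$ operations suffice even if the second condition is dropped. If one multiplication by a power of 2 is allowed, ten operations suffice for every $k$. We also show that splitting against a fixed anchor $\sigma$, for inputs of magnitude at most $\sigma/4$, costs $\Theta(k)$ additions independently of $p$.

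## 1 Introduction

Many accurate numerical algorithms recover the rounding error of an addition and carry it along as a second floating-point number. The usual tool is Dekker's FastTwoSum [5], shown below with $\oplus$ and $\ominus$ denoting rounded addition and subtraction.

```
FastTwoSum(a, b):
    x = a ⊕ b
    z = x ⊖ a
    y = b ⊖ z
    return x, y
```

In binary round-to-nearest arithmetic, $|a|\ge|b|$ guarantees $x+y=a+b$, so the algorithm is an *error-free transformation (EFT)*. Other faithful roundings can leave an error that is not representable, and a series of works has enlarged the set of operands for which this is ruled out [2, 9, 13]. Park, Lim, and Nagarakatte [13, Theorem 2] prove that, barring overflow, FastTwoSum is an EFT under all faithful roundings if

$$a\in\mathrm{ulp}(b)\mathbb Z\qquad\text{and}\qquad b\in 2u^2\cdot\mathrm{ufp}(a)\mathbb Z. \tag{1}$$

Here $u=2^{-p}$, and ufp and ulp are the units in the first and last place. The first condition holds whenever $|a|\ge|b|>0$. The second limits how far the last nonzero bit of $b$ may lie below $a$. For round-to-odd, they show that an odd significand of $a$ can replace the second condition, and they derive an error-free splitting from this fact.

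Stochastic rounding (SR) chooses between the two neighbors of a result at random and without bias. Variants of it accompany round-to-odd in the P3109 formats for machine learning [3, 6]. Under SR, every combination of faithful roundings has positive probability. A guarantee for all faithful roundings is therefore the same as a guarantee with probability one under SR.

Outside (1), FastTwoSum can fail with probability almost $1/2$. One might expect a few more additions to make failure rare, as repetition does for many randomized algorithms. This paper shows that about $p$ additions are needed, even for operands that miss (1) by one bit.

Our results assume binary precision $p\ge8$, unbounded exponents, and SR with exact probabilities. Programs are branch-free sequences of additions and subtractions, and may use constants. An execution *succeeds* if $x+y=a+b$ and $x$ is a faithful rounding of $a+b$. Let $C(p,k)$ be the length of the shortest program that fails with probability at most $2^{-k}$ on every pair satisfying the first condition of (1), or having $b=0$. We prove that, for $k\ge3$,

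$$\boxed{\,p+k-15\ \le\ C(p,k)\ \le\ \min(p+6k+11,\ \ 2p+k+9).\,}$$

Thus $C(p,k)=p+O(1)$ for fixed $k$, and $C(p,k)=k+O(1)$ for fixed $p$. The lower bound uses only operands with $0\le b\le\mathrm{ulp}(a)$ and $b\in u^2\cdot\mathrm{ufp}(a)\mathbb Z$. For $p=53$, every program with at most 40 operations fails on one such pair with probability above $1/5$.

Section 3 proves the lower bound by coupling several executions so that a linear relation among their inputs nearly persists among their outputs. Section 4 gives the algorithms. Section 5 shows that splitting against a fixed anchor avoids the term $p$.

## 2 Background

### 2.1 Definitions

Throughout, $p\ge8$, $u=2^{-p}$, $k$ is a positive integer, and

$$\mathbb F=\{M\cdot2^E : M,E\in\mathbb Z,\ |M|<2^p\}.$$

For $r\ne0$, let $\mathrm{ufp}(r)=2^{\lfloor\log_2|r|\rfloor}$ and $\mathrm{ulp}(r)=2u\cdot\mathrm{ufp}(r)$. Then $u|r|<\mathrm{ulp}(r)\le2u|r|$.

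The *faithful roundings* of $r$ are $\mathrm{RD}(r)$, the largest element of $\mathbb F$ not above $r$, and $\mathrm{RU}(r)$, the smallest not below $r$. A *gap* is the closed interval between two consecutive elements of $\mathbb F$. A power of 2 may have a negative exponent.

A bounded format with subnormal numbers performs additions exactly as $\mathbb F$ does unless overflow occurs. Our results carry over to such a format whenever the relevant inputs and constants are representable and no operation overflows.

### 2.2 Basic Properties of Floating-Point

We use the following standard facts, in which $\circ(r)$ is either faithful rounding of $r$.

- **(P1)** Let $g$ be a power of 2 and $r\in g\mathbb Z$. Then $\circ(r)\in g\mathbb Z$. If also $|r|\le2^pg$, then $r\in\mathbb F$.
- **(P2)** If $f\in\mathbb F$ and $r\le f$, then $\circ(r)\le f$, and likewise for $\ge$. Moreover, $|\circ(r)-r|\le2u|r|$.
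- **(P3)** If $f,f'\in\mathbb F$ and $f/2\le f'\le2f$, then $f-f'\in\mathbb F$ (Sterbenz [16]).
- **(P4)** The lengths of the two gaps at a nonzero $f\in\mathbb F$ are powers of 2 between $u|f|$ and $2u|f|$. They differ only if $|f|$ is a power of 2. In that case, the gap toward zero is half as long as the other.

### 2.3 Properties of Stochastic Rounding

For $r\in\mathbb F$, $\mathrm{SR}(r)=r$. Otherwise, $\mathrm{SR}(r)$ equals $\mathrm{RU}(r)$ with probability

$$\frac{r-\mathrm{RD}(r)}{\mathrm{RU}(r)-\mathrm{RD}(r)},$$

and equals $\mathrm{RD}(r)$ with the remaining probability. This is the only distribution on the faithful roundings of $r$ with mean $r$. It commutes with negation and with scaling by powers of 2. From now on, $\oplus$ and $\ominus$ apply SR, with fresh randomness for each operation.

**Definition 1.** A *program* has *sources*, which are its inputs and finitely many constants in $\mathbb F$, followed by a fixed sequence of *steps*. Sources and steps are called *nodes*. Each step computes $\mathrm{SR}(\pm v'\pm v'')$ from two earlier nodes. Each output is a node or its negative. A step is *proper* if $v'$ and $v''$ are different nodes.

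A step that is not proper yields $0$ or $\pm2v'$ and is exact. Multiplication by $2^j$, for $j\ge0$, can thus be done in $j$ steps. Programs may depend on $p$ and $k$.

**Definition 2.** An execution on $(a,b)$ with outputs $(x,y)$ *succeeds* if $x+y=a+b$ and $x$ is a faithful rounding of $a+b$. Otherwise, it *fails*.

A successful output always exists, because the error of a sum rounded to nearest is in $\mathbb F$. Some condition beyond $x+y=a+b$ is needed, since a program could otherwise return its inputs. Corollary 1 treats a weaker condition than faithfulness.

Implementations with finitely many random bits only approximate SR. If each rounding probability is off by at most $\xi$, the failure probability of an $m$-step program changes by at most $m\xi$.

### 2.4 Exactness Conditions for FastTwoSum

We call $(a,b)\in\mathbb F^2$ *admissible* if $b=0$ or $a\in\mathrm{ulp}(b)\mathbb Z$. An admissible pair is *safe* if $a=0$ or $b\in2u^2\cdot\mathrm{ufp}(a)\mathbb Z$. For a faithful rounding $s$ of $a+b$, write

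$$z=s-a,\qquad\delta=a+b-s=b-z.$$

We use two known results.

- If $(a,b)$ is admissible, then $z\in\mathbb F$ [9, Lemma 2].
- If $(a,b)$ is safe, then $\delta\in\mathbb F$ and FastTwoSum always succeeds [13, Theorems 1 and 2].

The next lemma describes the case $\delta\notin\mathbb F$. It is a form of the observation behind Priest's exact addition [14], and we include a proof.

**Lemma 1.** *Let $(a,b)$ be admissible, and let $s$ be a faithful rounding of $a+b$ with $\delta\notin\mathbb F$. Then $a$ is the other faithful rounding, $|z|$ is a power of 2, and*

$$0<\Pr[\mathrm{SR}(a+b)=s]=b/z<1/2.$$

*Proof.* Since $\delta\ne0$, we have $a+b\notin\mathbb F$ and $b\ne0$. By (P1), $\delta\in\mathrm{ulp}(b)\mathbb Z$, and therefore

$$|\delta|>2^p\,\mathrm{ulp}(b)=2\,\mathrm{ufp}(b)>|b|.$$

Let $\bar s$ be the other faithful rounding and $h=|s-\bar s|$. As $h$ is a power of 2 greater than $|\delta|$, we get $h\ge4\,\mathrm{ufp}(b)>2|b|$.

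The number $a$ is closer to $a+b$ than $s$ is, so it lies on the same side as $\bar s$. Hence $|a-\bar s|<|b|<h/2$, and (P4) forces $a=\bar s$. Thus $|z|=h$, and the remaining claims follow from the definition of SR. ∎

## 3 Lower Bounds for Stochastic Rounding

Unbiasedness makes the mean of $x$ an affine function of $b$. This alone says little about small failure probabilities, because rare, large errors can supply whatever mean is required. We need a form of linearity that applies to individual executions.

We first bound how much a program can amplify a perturbation. View the program as a directed multigraph in which each step receives one edge from each of its two operands. Let $G(v)$ be the number of paths from the sources to $v$, with $G(v)=1$ for a source.

**Lemma 2.** *If a program has $m$ steps, of which $\nu$ are proper, then every node $v$ satisfies*

$$\nu^2(1+2u)^\nu\,G(v)\le17.5\cdot2^m.$$

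*Proof.* Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. We claim that after $j$ proper steps and $d$ other steps, all nodes have $G\le2^dF_{j+2}$, and all but at most one have $G\le2^dF_{j+1}$.

The claim holds initially. A proper step creates a node with $G\le2^d(F_{j+2}+F_{j+1})=2^dF_{j+3}$, while the old nodes have $G\le2^dF_{j+2}$. Any other step creates a node with $G\le2^{d+1}F_{j+2}$, while the old nodes have $G\le2^dF_{j+2}\le2^{d+1}F_{j+1}$. This proves the claim.

Let $\varphi=(1+\sqrt5)/2$. Induction gives $F_{\nu+2}\le\frac54\varphi^\nu$, and $p\ge8$ gives $(1+2u)\varphi/2<0.82$. The quantity in the lemma is thus at most $\frac54\nu^2(0.82)^\nu\,2^m$. Finally,

$$\nu^2(0.82)^\nu\le\left(\frac{2}{e\ln(1/0.82)}\right)^2<14.\qquad∎$$

Next, we round several numbers together while controlling their sum. The construction is Madow's systematic sampling [11], applied to each grid separately.

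**Lemma 3.** *Let $r_1,\dots,r_n\in\mathbb R$. Set $h=0$ if all nonzero $r_j$ have the same ulp, and let $h$ be their largest ulp otherwise. There are jointly distributed $R_1,\dots,R_n$ such that each $R_j$ is distributed as $\mathrm{SR}(r_j)$ and*

$$\mathbb E\Big|\sum_jR_j\Big|\le\Big|\sum_jr_j\Big|+h.$$

*Proof.* Zeros are left unchanged. Suppose first that all the numbers have ulp $g$. Let $S_j=(r_1+\dots+r_j)/g$, with $S_0=0$. For $U$ uniform on $[0,1)$, set

$$R_j=g\big(\lfloor S_j+U\rfloor-\lfloor S_{j-1}+U\rfloor\big).$$

Then $R_j/g$ is the floor or the ceiling of $r_j/g$. Since $\mathbb E\lfloor t+U\rfloor=t$ for every real $t$, the mean of $R_j$ is $r_j$. Hence $R_j$ is distributed as $\mathrm{SR}(r_j)$.

The sum of the $R_j$ is $g\lfloor S_n+U\rfloor$. It is nonnegative if $S_n\ge0$ and nonpositive if $S_n\le0$. Its expected absolute value is therefore exactly $|\sum r_j|$. Its expected distance from $\sum r_j$ is $2\theta(1-\theta)g\le g/2$, where $\theta$ is the fractional part of $S_n$.

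In general, apply this construction to each class of numbers with equal ulp. The ulps of the classes are distinct powers of 2, so their bounds $g/2$ add up to less than $h$. ∎

A *coupling* of several executions is a joint distribution in which each execution, taken alone, has its usual distribution. The following lemma is the main step of the lower bound.

**Lemma 4.** *Fix a program with $m$ steps and a number $L\ge1$. There is a positive $a\in\mathbb F$ with the following property, where $g=\mathrm{ulp}(a)$. For all $n\ge1$ and all*

$$b_1,\dots,b_n,\ b'_1,\dots,b'_n\in\mathbb F\cap[-Lg,Lg],$$

*the executions on the pairs $(a,b_j)$ and $(a,b'_j)$ can be coupled so that their first outputs satisfy*

$$\mathbb E\Big|\sum_jx_j-\sum_jx'_j\Big|\le2^m\Big|\sum_jb_j-\sum_jb'_j\Big|+980\,L\,2^{m-p}g.$$

*Proof.* Choose a power of 2, $g$, that bounds the magnitudes of all constants. Rescale the inputs and constants so that $g=1$. We choose $a$ among the $2^{p-1}$ integers in $[2^{p-1},2^p)$. Let $\nu$ be the number of proper steps.

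**Step 1: Locating the unrounded values.** Let $r$ be the unrounded value at a proper step $v$, in any execution with $|b|\le L$. By (P2), $r$ is a sum of $G(v)$ terms, one for each path from a source. Each term is a signed source value times at most $\nu$ factors $1+\varepsilon$ with $|\varepsilon|\le2u$.

A term that starts at the input $a$ differs from $\pm a$ by at most

$$2^p\big((1+2u)^\nu-1\big)\le2\nu(1+2u)^\nu.$$

Any other term has magnitude at most $L(1+2u)^\nu$. Let $\alpha_v$ be the absolute value of the signed count of paths from $a$ to $v$. This integer depends only on the program, and

$$|r|\in I_v(a):=[\alpha_va-W_v,\ \alpha_va+W_v],\qquad W_v:=2L\nu(1+2u)^\nu G(v).$$

Note that $W_v\ge2\alpha_v$.

If $I_v(a)$ contains no power of 2, set $h_v(a)=0$. All possible values of $r$ then have the same ulp. Otherwise, set $h_v(a)=2ut$, where $t$ is the largest power of 2 in $I_v(a)$. All possible nonzero values of $r$ then have ulp at most $h_v(a)$.

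**Step 2: Choosing $a$.** We bound the average of $h_v(a)$ over $a$, writing $\alpha=\alpha_v$ and $W=W_v$. The values of $a$ for which $t\le4W$ contribute at most $8uW$.

If $t>4W$, then $\frac34t<\alpha a<\frac54t$. Hence $\alpha\ge1$ and

$$\tfrac25\,\alpha2^p<t<\tfrac43\,\alpha2^p.$$

This range contains at most two powers of 2, and their sum is at most $2\alpha2^p$. Each of them lies in $I_v(a)$ for at most $2W/\alpha+1\le5W/(2\alpha)$ integers $a$. These cases contribute at most

$$\frac1{2^{p-1}}\cdot2u\cdot2\alpha2^p\cdot\frac{5W}{2\alpha}=20uW.$$

The average of $h_v(a)$ is thus at most $28uW_v$.

Let $H(v)$ be the number of paths from $v$ to the node $x$ of the first output, with $H(x)=1$. Each path contains at most $\nu$ proper steps, so $\sum_{v\text{ proper}}G(v)H(v)\le\nu G(x)$. By averaging and Lemma 2, some $a$ satisfies

$$\sum_{v\text{ proper}}H(v)h_v(a)\le56uL\,\nu^2(1+2u)^\nu G(x)\le980\,L\,2^{m-p}.\tag{2}$$

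Fix this $a$.

**Step 3: Coupling the executions.** Run all $2n$ executions one step at a time. At a proper step, apply Lemma 3 with fresh randomness to the $2n$ unrounded values. The values of the second group are negated before this rounding and negated back afterward. Conditional on the whole past, each execution rounds according to SR, so this is a coupling.

Let $\Delta(v)$ be the sum of the values of node $v$ over the first group minus their sum over the second. The groups have equal size, so $\Delta$ vanishes at $a$ and at every constant. For a proper step $v$ with operands $v'$ and $v''$, Lemma 3 and Step 1 give

$$\mathbb E|\Delta(v)|\le\mathbb E|\Delta(v')|+\mathbb E|\Delta(v'')|+h_v(a).$$

The other steps are exact and satisfy this inequality without the last term. Expanding the recurrence yields

$$\mathbb E|\Delta(x)|\le H(b)\,|\Delta(b)|+\sum_{v\text{ proper}}H(v)h_v(a).$$

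The lemma follows from $H(b)\le2^m$ and (2). ∎

We now apply Lemma 4 to inputs whose only successful outputs are far from linear in $b$.

**Theorem 1.** *For every program with $m$ steps, there is a positive $a\in\mathbb F$ with the following property. Let*

$$g=\mathrm{ulp}(a),\qquad\gamma=u^2\cdot\mathrm{ufp}(a),\qquad\beta=g/2-\gamma,$$

*and let $f(b)$ be the failure probability on $(a,b)$. Then*

(i) $f(0)+f(g)+2f(\beta)\ge1-2^{m-p+10}$,

(ii) $\max\{f(0),f(g),f(\beta),f(\gamma)\}\ge\min\{1/5,\ 2^{p-m-15}\}$.

*Proof.* Take $a$ from Lemma 4 with $L=1$, and rescale so that $g=1$. Then $\gamma=u/2$ and $\beta=(1-u)/2$. Both belong to $\mathbb F\cap(0,1/2)$ and are odd multiples of $u/2$.

Every element of $\mathbb F$ of magnitude at least $1/2$ is a multiple of $u$. Hence neither $\beta-1$ nor $\gamma-1$ is in $\mathbb F$. Success therefore requires

$$x=a\ \text{ for }b\in\{0,\beta,\gamma\},\qquad x=a+1\ \text{ for }b=1.$$

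Below, $\Delta$ denotes $\sum x_j-\sum x'_j$.

For (i), use the groups $(1,0)$ and $(\beta,\beta)$. Their sums differ by $u$, so $\mathbb E|\Delta|\le981\cdot2^{m-p}\le2^{m-p+10}$. If all four executions succeed, then $\Delta=1$. By Markov's inequality, this happens with probability at most $2^{m-p+10}$. The union bound gives (i).

For (ii), we distinguish two cases.

**Case 1: $m\le p-12$.** If $m\le p-13$, part (i) gives a failure probability of at least $7/32>1/5$. If $m=p-12$, it gives at least $3/16>1/8=2^{p-m-15}$.

**Case 2: $m\ge p-11$.** Let $N=2^{m-p+11}$. The first group consists of $N$ copies of $(1,0,0,0)$, and the second of $N$ copies of $(\beta,\beta,\gamma,\gamma)$. Their sums are equal, so $\mathbb E|\Delta|\le980\cdot2^{m-p}\le N/2$.

If all $8N$ executions succeed, then $\Delta=N$. This has probability at most $1/2$. Some execution thus fails with probability at least $1/(16N)=2^{p-m-15}$. ∎

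All four pairs in Theorem 1 are admissible. The pairs $(a,0)$ and $(a,g)$ are safe, while $(a,\beta)$ and $(a,\gamma)$ miss the second condition of (1) by exactly one bit. Consequently, no program of any length attains the guarantee of [13, Theorem 2] with $u^2$ in place of $2u^2$ while keeping $x$ faithful.

Part (i) also compares short programs with FastTwoSum, which fails on $(a,\beta)$ with probability $(1-u)/2$. Any program that always succeeds on safe pairs has $f(0)=f(g)=0$, and hence

$$f(\beta)\ge\tfrac12-2^{m-p+9}.$$

Until its length approaches $p$, such a program has essentially no better worst case than FastTwoSum.

The lower bound persists if $x$ may be several ulps away from the sum.

**Corollary 1.** *Let $K$ be an integer with $1\le K\le2^{p-3}$. Suppose success requires only $x+y=a+b$ and $|y|\le K\,\mathrm{ulp}(a)$. Every program with $m$ steps then fails with probability at least*

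$$\frac{\min\{1,\ 2^{p-m-13}\}}{52K}$$

*on some pair with $0\le b<a$ and $b\in u^2\cdot\mathrm{ufp}(a)\mathbb Z$.*

*Proof.* Apply Lemma 4 with $L=3K$, and rescale so that $g=1$. Consider a successful execution with $b\in\{u/2,\ 1/4+u/2\}$. Since $x\ge a-K\ge2^{p-2}$, we have $x\in\frac12\mathbb Z$. Thus $y$ is an odd multiple of $u/2$, which forces $|y|<1/2$. It follows that $a-1/2<x<a+1$, so $x=a$. Success also requires $x\ge a+2K$ for $b=3K$, and $x\le a+K$ for $b=0$.

Form one group from $3K$ and $12K$ copies of $u/2$. Form another from $0$ and $12K$ copies of $1/4+u/2$. The groups have equal sizes and equal sums. Repeat each of them $N=\max\{1,2^{m-p+13}\}$ times.

If all executions succeed, then $\Delta\ge NK$. Lemma 4 gives $\mathbb E|\Delta|\le2940K\cdot2^{m-p}\le NK/2$. There are at most $26KN$ executions, so one of them fails with probability at least $1/(52KN)$. ∎

## 4 EFTs with High Probability

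By Lemma 1, it suffices to return $(s,\delta)$ when $\delta\in\mathbb F$, and $(a,b)$ otherwise. Priest [14] makes this choice with a branch. We give two ways to make it with stochastic additions. Each computes a number $c$, intended to be $z$ or $0$, and returns $(a\oplus c,\ b\ominus c)$.

The first algorithm computes a residual that is nonzero exactly when FastTwoSum fails. It magnifies the residual until it is likely to absorb $z$.

```
AbsorbTwoSum_k(a, b):
    s = a ⊕ b;   z = s ⊖ a;   t = b ⊖ z
    r = b ⊖ (t ⊕ z)
    R = 2^(2p+k) · r
    c = (R ⊕ z) ⊖ R
    return a ⊕ c,  b ⊖ c
```

**Theorem 2.** *AbsorbTwoSum$_k$ is a program with $2p+k+9$ steps. It fails with probability at most $2^{-k}$ on every admissible pair, and it never fails on a safe pair.*

*Proof.* The scaling takes $2p+k$ steps, and there are nine others. Admissibility gives $z=s-a$. We condition on $s$.

**Case 1: $\delta\in\mathbb F$.** Then $t=\delta$, $t\oplus z=b$, and $r=R=0$. Hence $c=z$ and the output is $(s,\delta)$. Safe pairs always fall in this case.

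**Case 2: $\delta\notin\mathbb F$.** By Lemma 1, we may negate and rescale so that $z=1$ and $0<b<1/2$. Only one value of $s$ leads to this case, and it has probability $b$.

We have $t\in[-1,-1/2]$ and $t\ne b-1$. By (P3), $t\oplus z=t+1\ne b$. By (P1), $b-(t+1)$ is a nonzero multiple of $\mathrm{ulp}(b)$. Therefore $|r|\ge\mathrm{ulp}(b)>ub$, and $|R|>2^{p+k}b$.

By (P4), the gap above $R$ has length $h\ge u|R|>2^kb$. The probability that $R\oplus1\ne R$ is at most $1/h$. When $R\oplus1=R$, we get $c=0$ and the output $(a,b)$, which succeeds by Lemma 1. The total failure probability is at most $b/h<2^{-k}$. ∎

If multiplication is available, AbsorbTwoSum takes ten operations for every $p$ and $k$. The scaled value $R$ stays moderate, since in Case 2 we have $|r|\le u|z|\le2u^2|a|$ and hence $|R|\le2^{k+1}|a|$. A large multiplier is unavoidable. By Theorem 1, nine additions and one multiplication by $2^j$, with $j\ge0$, can reach failure probability $2^{-k}$, with $k\ge3$, only if $j\ge p+k-24$.

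To reduce the term $2p$ to $p$, we use the unequal gaps at a power of 2. For $\sigma=2^p$, the sum $\sigma-1$ is exact, whereas rounding $\sigma+1$ tosses a fair coin. The following routine uses this asymmetry to play the classical strategy of doubling a bet until the first win.

```
Gamble_k(σ, q):
    q_0 = q
    for i = 1, ..., k:      q_i = ((σ ⊕ q_(i-1)) ⊖ σ) ⊖ q_(i-1)
    e = q_k
    for i = k-1, ..., 1:    e = (e ⊕ e) ⊕ q_i
    return e
```

With its loops unrolled, Gamble$_k$ has $5k-2$ steps.

**Lemma 5.** *Let $\sigma,q\in\mathbb F$.*

(i) *If $\sigma+q\in\mathbb F$, then Gamble$_k(\sigma,q)$ always returns $0$.*

(ii) *If $\sigma=2^p$ and $q$ is an odd integer with $0<q<2^p$, it returns $-1$ with probability at least $1-2^{-k}$.*

*Proof.* Whenever $\sigma+q_{i-1}\in\mathbb F$, all three operations of round $i$ are exact and $q_i=0$. This proves (i).

In (ii), $\sigma+q$ is the midpoint of a gap of length 2. Hence $q_1=\pm1$ with equal probability. The same holds for $q_i$ whenever $q_{i-1}=1$. If $q_{i-1}\in\{-1,0\}$, then $q_i=0$.

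Except with probability $2^{-k}$, the sequence $q_1,\dots,q_k$ therefore has the form $1,\dots,1,-1,0,\dots,0$. The second loop reads it backward. The value $e$ is $0$ until the entry $-1$ is reached, and then remains $-1$ because $2(-1)+1=-1$. ∎

In the troublesome case of Lemma 1, $|z|$ is a power of 2. We can thus use $2^pz$ as $\sigma$. The next algorithm starts the gamble in that case and uses its result to cancel $z$.

```
GambleTwoSum_k(a, b):
    s = a ⊕ b;   z = s ⊖ a
    σ = 2^p · z
    d = 2^(k+1) · (z ⊖ 2b)
    D = (σ ⊕ d) ⊖ σ
    q = σ ⊖ (σ ⊖ (D ⊕ z))
    c = z ⊕ Gamble_k(σ, q)
    return a ⊕ c,  b ⊖ c
```

**Theorem 3.** *GambleTwoSum$_k$ is a program with $p+6k+11$ steps. If both conditions*

(i) $1\le k\le p-5$,

(ii) *$(a,b)$ is admissible*

*hold, then it fails on $(a,b)$ with probability at most $2^{-k}$.*

*Proof.* The seven lines take $2$, $p$, $k+3$, $2$, $3$, $5k-1$, and $2$ steps.

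We condition on $s$. Admissibility gives $z=s-a$. If $z=0$, then $\sigma=0$, and Lemma 5(i) gives $c=0$. The output is $(a,b)=(s,\delta)$. Otherwise, $b$ and $z$ have the same sign, and by symmetry we assume both are positive.

We first show $b<3z$. If $s\ge a+b$, then $b\le z$. If $s<a+b$, the gap below $s$ has length at most $z$. The gap above $s$ then has length at most $2z$ by (P4), and the bound follows.

By (P2), $|z\ominus2b|\le8z$, so $|d|\le2^{k+4}z\le\sigma/2$. Hence $\sigma\oplus d\in[\sigma/2,2\sigma]$. The subtraction that produces $D$ is exact by (P3), and $D\ge-\sigma/2$.

Next, we show that

$$D\le-z\quad\Longrightarrow\quad c=z.\tag{3}$$

If $D\le-z$, then $D\oplus z\in[-\sigma/2,0]$. Thus $T=\sigma\ominus(D\oplus z)$ lies in $[\sigma,2\sigma]$, and $q=\sigma-T$ exactly. Now $\sigma+q=2\sigma-T$ is a multiple of $\mathrm{ulp}(\sigma)$ in $[0,\sigma]$. It belongs to $\mathbb F$ by (P1), so Lemma 5(i) gives (3).

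Let $\varepsilon=2^{-k-1}$.

**Case 1: $b\ge(1/2+\varepsilon)z$.** Lemma 1 gives $\delta\in\mathbb F$. Also, $z-2b\le-2^{-k}z$, so $d\le-2z$. The number $\sigma-\mathrm{ulp}(\sigma)$ belongs to $\mathbb F\cap[\sigma-2z,\sigma-z]$. By (P2), $D\le-z$. By (3), the output is $(s,\delta)$.

In the remaining cases, $b<(1/2+\varepsilon)z<z$. Hence $s=\mathrm{RU}(a+b)>a+b$. Let $\bar s=\mathrm{RD}(a+b)\ge a$ and $h=s-\bar s$. Since $|z-2b|\le z$, we also have $|d|\le\sigma/16$.

**Case 2: $\bar s=a$.** Here $z=h$ is a power of 2. Rescale so that $z=1$ and $\sigma=2^p$. Then $D$ is an integer with $|D|\le2^{p-4}$, and it is even if it is nonnegative.

If $D\le-1$, then $d<0$, so $b>1/2$. Lemma 1 gives $\delta\in\mathbb F$, and (3) gives the output $(s,\delta)$.

If $D\ge0$, the three operations that produce $q$ are exact, and $q=D+1$ is odd. By Lemma 5(ii), $c=0$ with probability at least $1-2^{-k}$. The output is then $(a,b)$, which succeeds because $a=\bar s$.

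**Case 3: $0<\bar s-a<h$.** The gap below $\bar s$ is shorter than the gap above it. By (P4), $\bar s$ is a positive power of 2 and $a=\bar s-h/2$. Rescale so that $h=2$. Then $z=3$ and $\sigma=3\cdot2^p$.

The elements of $\mathbb F$ in $[2^{p+1},2^{p+2}]$ are the multiples of 4 in that interval. They include $\sigma\pm\sigma/16$ and $\sigma\pm\sigma/8$. By (P2), $|D|\le\sigma/16$ and $|D\oplus z|\le\sigma/8$. Thus $q$ is a multiple of 4 with $|q|\le\sigma/8$, and $\sigma+q\in\mathbb F$.

Lemma 5(i) gives $c=z$. Since $a$ is not a faithful rounding of $a+b$, Lemma 1 gives $\delta\in\mathbb F$. The output is $(s,\delta)$.

**Case 4: $\bar s-a\ge h$.** Let $\pi=(a+b-\bar s)/h$ be the probability that the first step returns this $s$. Since $z\ge2h$,

$$\frac12+\varepsilon>\frac bz=1-\frac{(1-\pi)h}{z}\ge\frac{1+\pi}2.$$

This case therefore arises with probability $\pi<2\varepsilon=2^{-k}$.

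For a fixed pair with $b>0$, failure is possible only when $s=\mathrm{RU}(a+b)$ and this value falls in Case 2 or Case 4. It cannot fall in both, so the failure probability is at most $2^{-k}$. ∎

Combining the three theorems gives the main result.

**Corollary 2.** *For $p\ge8$ and $k\ge3$,*

$$p+k-15\le C(p,k)\le\min(p+6k+11,\ 2p+k+9).$$

*The same bounds hold if the inputs are restricted to admissible pairs with $a\neq0$ and $b\in u^2\cdot\mathrm{ufp}(a)\mathbb Z$.*

*Proof.* Since $2^{-k}<1/5$, Theorem 1(ii) requires $2^{p-m-15}\le2^{-k}$. Theorems 2 and 3 give the upper bounds for $k\le p-5$. For larger $k$, the minimum equals $2p+k+9$, and Theorem 2 suffices. ∎

## 5 Application to Floating-Point Splitting

ExtractScalar [15] runs FastTwoSum on a fixed anchor $\sigma$ and an input $x$. It writes $x=x_h+x_\ell$ with $x_h\in\frac12\mathrm{ulp}(\sigma)\mathbb Z$. Park et al. keep this splitting exact under round-to-odd, with the same three operations, by choosing an anchor with an odd significand [13, Theorem 4]. We show that no choice of constants does the same under SR, but that failure can be made rare at a cost independent of $p$.

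We take $\sigma$ to be a power of 2 and rescale so that $\sigma=2^p$. Inputs are numbers $x\in\mathbb F$ with $|x|\le\sigma/4$, a quarter of the range allowed in [13]. A splitting *succeeds* if

$$x=x_h+x_\ell,\qquad x_h\in\tfrac12\mathrm{ulp}(\sigma)\mathbb Z=\mathbb Z,\qquad|x_\ell|<\mathrm{ulp}(\sigma)=2.$$

The following program uses the constants $\sigma$, $\tau=3\sigma/4$, and $1$.

```
GambleExtract_k(x):
    t = (τ ⊕ x) ⊖ τ
    w = t ⊕ t
    x_h = (t ⊕ Gamble_k(σ, w ⊖ 1)) ⊖ Gamble_k(σ, (−w) ⊖ 1)
    return x_h,  x ⊖ x_h
```

**Theorem 4.** *For inputs $x\in\mathbb F$ with $|x|\le\sigma/4$:*

(i) *GambleExtract$_k$ has $10k+4$ steps and fails with probability at most $2^{-k}$ on every input.*

(ii) *Every program with this failure bound has at least $(k-5)/7$ steps.*

*Proof of (i).* The two gambles take $10k-4$ steps, and there are eight others. Since $\tau+x\in[\sigma/2,\sigma]$, the number $t$ is $\lfloor x\rfloor$ or $\lceil x\rceil$. The arguments $\pm2t-1$ are computed exactly and are odd integers of magnitude below $2^p$.

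The first argument is positive exactly when $t\ge1$, and the second exactly when $t\le-1$. A negative argument falls under Lemma 5(i). Hence, with probability at least $1-2^{-k}$, we have $x_h=t-\mathrm{sign}(t)$ and $|x-x_h|<2$.

In that event, if $|t|\le1$, then $x_h=0$ and the last subtraction is exact. Otherwise $|x|>1$, so $x-x_h\in2u\mathbb Z$, and the subtraction is exact by (P1). ∎

*Proof of (ii).* Let the program have $m$ steps. Consider the inputs

$$x_1=u/2,\qquad x_2=1/4+u/2,\qquad x_3=2.$$

In a successful execution on $x_1$ or $x_2$, the output $x_\ell$ is an odd multiple of $u/2$. This forces $|x_\ell|<1/2$ and $x_h=0$. On $x_3$, success forces $x_h\ge1$.

We modify the program one step at a time. We maintain that, over these three inputs, the possible values of step $i$ lie in an interval of length $2\cdot18^i$. The sources satisfy this with $i=0$. At step $i$, the unrounded values then lie in an interval $J$ of length $\lambda=4\cdot18^{i-1}$.

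**Case 1: $J$ meets a gap of length $h>4\lambda$.** Take a point of $J$ in this gap, and let $f$ be an endpoint of the gap nearest to it. Every $r\in J$ lies either in this gap within $3h/4$ of $f$, or on the other side of $f$ within $h/4$. The gap on that other side has length at least $h/2$. Thus $\Pr[\mathrm{SR}(r)=f]\ge1/4$ for all $r\in J$. We replace the step by the constant $f$.

**Case 2: $J$ meets no such gap.** We keep the step. Rounding moves each value by at most $4\lambda$, so the results lie in an interval of length $9\lambda=2\cdot18^i$.

An execution that has probability $\rho$ in the modified program has probability at least $4^{-m}\rho$ in the original. On each $x_j$, the modified program thus fails with probability at most $4^m2^{-k}$.

Let $\varepsilon=2\cdot18^m\cdot4^m2^{-k}$, and suppose $\varepsilon<1/16$. Then the modified program has a successful execution on each $x_j$. Let $\mu_j$ be its expected output $x_h$ on $x_j$. All values of $x_h$ lie in an interval of length $2\cdot18^m$, so

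$$|\mu_1|\le\varepsilon,\qquad|\mu_2|\le\varepsilon,\qquad\mu_3\ge1-\varepsilon.$$

By unbiasedness, the expected output of the modified program is affine in its input. We have $x_3=(1-\theta)x_1+\theta x_2$ with $\theta=8-2u$. Therefore $|\mu_3|\le(2\theta-1)\varepsilon\le15\varepsilon$, which contradicts $\varepsilon<1/16$.

Hence $\varepsilon\ge1/16$, that is, $2^k\le32\cdot72^m\le2^{7m+5}$. ∎

Theorem 4 helps explain the term $p$ in Corollary 2. A splitting is given a power of 2 at the right scale as a constant. An EFT for addition must work at every scale, and GambleTwoSum spends $p$ of its steps building that anchor.

## 6 Related Work

The closest work is that of Park, Lim, and Nagarakatte [13]. It extends sufficient conditions for FastTwoSum under faithful rounding due to Boldo, Graillat, and Muller [2] and Jeannerod and Zimmermann [9]; see also Yang et al. [17]. Chang et al. [3] later formalized FastTwoSum for P3109 formats. For ordered operands and in-range sums, they show that its second output is a faithful rounding of the error, including under the stochastic modes. OddDot [12] develops the odd anchors of [13] into correctly rounded sums and dot products under round-to-odd. These works analyze particular algorithms, whereas Theorem 1 applies to every program of Definition 1.

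Priest [14] obtains an exact addition in any faithful arithmetic by testing whether the computed error is exact and returning the ordered operands if it is not. Both algorithms in Section 4 adopt his fallback, and the residual in AbsorbTwoSum is a version of his test. Our contribution there is to remove the branch with a controlled failure probability.

Kornerup, Lefèvre, Louvet, and Muller [10] study branch-free addition programs under round-to-nearest and establish minimality results for the six-operation 2Sum algorithm. In that setting, the cost of an EFT does not grow with the precision. Corollary 2 shows that under SR it grows linearly, even for ordered operands and a failure probability of $1/8$.

Analyses of SR commonly use unbiasedness to bound the size of the error, as in Connolly, Higham, and Mary [4]. Hallman and Ipsen [8] give probabilistic bounds for summation, and El Arar et al. [6] survey recent developments. We are not aware of earlier lower bounds on the number of operations needed for exactness with a prescribed probability.

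The rounding in Lemma 3 is due to Madow [11] and is a basic instance of dependent rounding [7]. Using a linear relation among inputs together with a union bound is in the spirit of Blum, Luby, and Rubinfeld [1]. Lemma 4 applies these ideas across executions of a floating-point program and bounds the loss caused by unequal exponents.

## 7 Conclusion and Future Work

The condition $b\in2u^2\cdot\mathrm{ufp}(a)\mathbb Z$ of Park et al. marks a sharp change in the cost of branch-free error-free addition under stochastic rounding. For admissible operands that meet it, three additions always succeed. With one more bit allowed in $b$, no number of additions always succeeds, and failure probability $2^{-k}$ costs $p+\Theta(k)$ additions for $k\ge16$. The same order of cost covers all admissible operands. One multiplication by a large power of 2 reduces it to ten operations.

Our bounds do not determine the coefficient of $k$ when $k$ grows but remains at most proportional to $p$. They place it between 1 and 6. It also remains to find the corresponding costs for stochastic rounding with only a few random bits, and for the errors of multiplication and fused multiply-add.
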